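# Multiclass Linear Discriminant Analysis after Screening: A Short Proof of the Error Bound and a Limit on Its Scope

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** We give a short proof of the misclassification theorem of Li, Hong and Li (2019, Theorem 4) for their screened Gaussian classifier. Its printed conditions turn out to force the dimension $p$ to be bounded, so we also treat growing $p$. Assuming bounded eigenvalues, comparable classes, small covariance blocks, and thresholds that separate the nonzero mean differences from noise, we derive an explicit error bound from a single concentration event. The bound needs neither recovery of the covariance graph nor selection of all informative features. Finally, when the printed moment condition is centered so that $p$ can grow, a counterexample shows that the theorem is false without a further assumption, and that the exponent in our restriction on block size is sharp.

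**KEY WORDS:** covariance thresholding; Fisher's discriminant rule; jointly informative features; misclassification rate; variable screening.

## 1 Introduction

Gene expression studies often require sorting a few dozen samples into several classes on the basis of thousands of measurements. Li, Hong and Li (2019), hereafter LHL, introduced multiclass linear discriminant analysis (mLDA) for such problems. The procedure keeps the features whose class means differ, adds features that help through their correlations with these, and applies Fisher's rule. Its main guarantee, Theorem 4 of LHL, bounds the misclassification rate after screening.

Shao et al. (2011) analyzed Fisher's rule with thresholded estimates for two classes, and Luo and Qi (2015) treated several classes. Li et al. (2016) studied a two-class precursor of mLDA. LHL arrive at their bound after theorems on recovery of connected components, sure screening and false positive control. They also import an operator-norm rate for the estimated precision matrix, in display (S5) of their Web Appendices.

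We show that these four ingredients can be bypassed. A mean difference $\delta$ vanishes outside the marginally informative features. Hence deleting any other coordinates of Fisher's direction $\Sigma^{-1}\delta$ leaves its inner product with $\delta$ unchanged, and increases the variance of the score by at most the condition number of $\Sigma$. It is then enough that the selected set contain the marginally informative features and stay inside their covariance blocks. Both properties follow from entrywise error bounds.

The elementary tools are borrowed. The conditional Gaussian error formula is used as in Shao et al. (2011), and the row-sum bound for a thresholded matrix as in Bickel and Levina (2008). The idea that a misspecified direction costs only a function of the condition number goes back to the study of the independence rule by Bickel and Levina (2004).

The statement of the theorem needs care. As printed, its conditions keep $p$ bounded, and its conclusion then holds for a trivial reason. The natural repair is to center the moment condition and let $p\to\infty$. With that repair the theorem is false: the error of mLDA can tend to one. We prove the printed statement in full. We prove the repaired statement, with the stated orders read as exact, when the blocks containing signal have size $O(1/\alpha)$, where $\alpha$ is the covariance threshold. No higher power of $1/\alpha$ would suffice.

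Section 2 recalls the procedure and Section 3 states the results. Section 4 gives the counterexample, and Section 5 discusses scope. The conditions and the remaining proofs are in the appendices.

## 2 Multiclass Classification after Screening

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $A'$ for a transpose, and $\Phi$ for the standard normal distribution function. For an index set $\mathcal S$, $x_{\mathcal S}$ is a subvector and $A_{\mathcal S}$ a principal submatrix. The graph of a symmetric matrix joins $j\ne j'$ when the $(j,j')$ entry is nonzero. Positive constants $C$ and $c$ do not depend on $n$ and may change between occurrences.

### 2.2 Informative Features and Active Blocks

Class $k\in\{1,\dots,K\}$, $K\ge2$, has distribution $N_p(\mu_k,\Sigma)$, and the means are distinct. We condition on the labels, so the training set $\mathcal D$ contains $n_k$ independent observations from class $k$, with $n=\sum_k n_k$. Put

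$$\Omega=\Sigma^{-1},\qquad \delta_{kl}=\mu_l-\mu_k,\qquad \Delta_{kl}^2=\delta_{kl}'\Omega\delta_{kl},\qquad \Delta_p=\min_{k\ne l}\Delta_{kl}.$$

The features informative for the pair $(k,l)$ form the set $\mathcal S(k,l)=\operatorname{supp}(\delta_{kl})\cup\operatorname{supp}(\Omega\delta_{kl})$. Let

$$\mathcal S_0=\bigcup_{k\ne l}\mathcal S(k,l),\qquad \mathcal S_1=\bigcup_{k\ne l}\operatorname{supp}(\delta_{kl}),\qquad \mathcal S_2=\mathcal S_0\setminus\mathcal S_1.$$

Features in $\mathcal S_1$ are *marginally informative* (MI), and those in $\mathcal S_2$ are *jointly informative* (JI). Under the faithfulness condition (A2), these sets and distances agree with those of LHL.

A *block* is a connected component of the graph of $\Omega$. Both $\Omega$ and $\Sigma$ are block diagonal. A block is *active* if it meets $\mathcal S_1$. Let $\mathcal W$ be the union of the active blocks and $C_{\max}$ their largest size. Then $\mathcal S_0\subseteq\mathcal W$.

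### 2.3 The mLDA Algorithm

Let $\widehat\mu_k$ be the sample class means and $\widehat\Sigma$ the pooled covariance matrix, with divisor $n-K$. The algorithm uses positive thresholds $\tau$, $\alpha$ and $\nu_n$.

1. Let $\widehat{\mathcal S}_1$ contain each $j$ with $\max_{k,l}|\widehat\mu_{lj}-\widehat\mu_{kj}|>\tau$.
2. Set $\widetilde\Sigma_{jj'}=\widehat\Sigma_{jj'}1(|\widehat\Sigma_{jj'}|\ge\alpha)$. Let $\mathcal U$ be the union of the components of the graph of $\widetilde\Sigma$ that meet $\widehat{\mathcal S}_1$, and put $\widehat\Omega^u=(\widetilde\Sigma_{\mathcal U})^{-1}$.
3. Form $\widehat{\mathcal S}_0$ by adding to $\widehat{\mathcal S}_1$ each $j\in\mathcal U$ for which
$$\max_{k,l}\Big|\sum_{j'\in\widehat{\mathcal S}_1}\widehat\Omega^u_{jj'}(\widehat\mu_{lj'}-\widehat\mu_{kj'})\Big|\ge\nu_n.\tag{1}$$
4. Let $A$ be the $p\times p$ matrix equal to $\widehat\Omega^u$ on $\widehat{\mathcal S}_0\times\widehat{\mathcal S}_0$ and zero elsewhere. Assign a new observation $X$ to the class maximizing $d_k=(X-\widehat\mu_k/2)'A\widehat\mu_k$.

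Ties and singular matrices may be handled by any convention. Let $R(\mathcal D)$ be the average of the $K$ class-specific error probabilities, conditional on $\mathcal D$.

## 3 Theoretical properties

Let $\sigma_n$ be the largest of the values $|\Sigma_{jj'}|$ that are below $2\alpha$, or zero if there is none. Define

$$\varepsilon_n=\sqrt{\log(np)/n},\qquad \eta_n=C_{\max}(\varepsilon_n+\sigma_n).$$

Conditions (B1)–(B4) in Appendix A require bounded eigenvalues and comparable class sizes, thresholds that separate signal from noise, $\eta_n\to0$, and comparable numbers of informative features across pairs.

**Theorem 1 (Error bound without sure screening).** *Assume (B1)–(B4). For large $n$, with probability at least $1-1/n$, simultaneously for all $\nu_n>0$,*

$$R(\mathcal D)\le(K-1)\,\Phi\Big(-(1-C\eta_n)\frac{\Delta_p}{2L}\Big).\tag{2}$$

*Here $L=1$ if $\mathcal S_0\subseteq\widehat{\mathcal S}_0$, and $L=(\kappa_2/\kappa_1)^{1/2}$ otherwise, where $\kappa_1,\kappa_2$ are the eigenvalue bounds in (B1).*

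**Remark.** The dimension may grow exponentially. If $\log p\asymp n^\varsigma$ with $0<\varsigma<1$ and $\alpha=\varepsilon_n\log n$, then (B3) holds whenever $C_{\max}=O(n^b)$ with $b<(1-\varsigma)/2$.

We turn to the theorem of LHL. Appendix A restates their *printed conditions* (A2)–(A11), which define $\xi$ and $\rho_n$. It also specifies the *centered conditions*, the version in which $p\to\infty$. Put

$$a_n=\min_{k\ne l}\max\Big\{\frac{|\mathcal S_0|^{1/2}}{n^{1/2}\Delta_{kl}},\ \frac{|\mathcal S_0|}{n\Delta_{kl}^2},\ \frac1{\Delta_{kl}^2}\Big\}.$$

The pairwise distance printed in LHL contains an extra minimum over pairs. Retaining it would only enlarge $a_n$ and weaken the next statement.

**Theorem 2 (Misclassification theorem of LHL).** *Assume either*

*(i) the printed conditions, or*

*(ii) the centered conditions and $C_{\max}=O(n^{(1-\xi)/2})$.*

*Then*

$$R(\mathcal D)\le K\Phi\Big(-\{1+O_P(a_n)\}^{1/2}\{1+O_P(\rho_n)\}^{1/2}\Delta_p/2\Big)+o_P(1),\tag{3}$$

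*and $R(\mathcal D)\to0$ in probability if $\Delta_p^2\min\{n/|\mathcal S_0|,1\}\to\infty$. In case (ii), $R(\mathcal D)\to0$ in probability even without this last hypothesis, for any choice of $\nu_n>0$.*

**Remark.** Case (i) is Theorem 4 of LHL with nothing added. There $a_n$ stays away from zero, so (3) carries no information. Bound (2) remains informative in that case, since the printed conditions imply (B1), (B3) and (B4), leaving only the tuning requirement (B2).

Although sure screening is not needed for Theorem 2, the same argument yields it under an additional gap condition. Let $D_n$ be the maximum of $\|(\delta_{kl})_{\mathcal B}\|$ over pairs $(k,l)$ and blocks $\mathcal B$.

**Theorem 3 (Exact screening).** *Assume (B1)–(B4), $\eta_nD_n=o(\nu_n)$, and $\max_{k,l}|(\Omega\delta_{kl})_j|\ge2\nu_n$ for every $j\in\mathcal S_2$. For large $n$, with probability at least $1-1/n$,*

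$$\widehat{\mathcal S}_0=\mathcal S_0\qquad\text{and}\qquad R(\mathcal D)\le(K-1)\Phi(-\Delta_p/2)+C\eta_n.$$

**Theorem 4 (Sharpness of the block-size exponent).** *Let $0<\xi<1$ and $(1-\xi)/2<a<1-\xi$. There are two-class models satisfying the centered conditions, with $C_{\max}\asymp n^a$, $a_n\to0$ and $\Delta_p^2\min\{n/|\mathcal S_0|,1\}\to\infty$, in which $R(\mathcal D)\to1$ in probability for every choice of $\nu_n>0$. Both conclusions of Theorem 2 therefore fail for these models.*

## 4 A Counterexample with Star-Shaped Blocks

Hard thresholding can destroy positive definiteness (Guillot and Rajaratnam, 2012). We use this effect to reverse the discriminant direction.

Fix an integer $N\ge3$, and put $d=\lceil n^a\rceil$, $p=d^N$, $K=2$ and $n_1=\lfloor n/2\rfloor$. Take $d$ independent blocks, each consisting of one *hub* and $d$ *leaves*. All other features are independent with unit variance. With $u=d^{-1/2}(1,\dots,1)'\in\mathbb R^d$, each of these blocks has

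$$\Sigma_{\mathcal B}=\begin{pmatrix}1&2u'\\2u&I+4uu'\end{pmatrix},\qquad \Omega_{\mathcal B}=\begin{pmatrix}5&-2u'\\-2u&I\end{pmatrix}.$$

Let $\mu_1=0$, and let $\mu_2$ equal $\sqrt{\log p}$ at the hubs and zero elsewhere.

A threshold $\alpha\asymp n^{(\xi-1)/2}$ keeps the hub–leaf covariances $2/\sqrt d$ and removes the leaf–leaf covariances $4/d$. The algorithm thus inverts a matrix close to

$$T=\begin{pmatrix}1&2u'\\2u&I\end{pmatrix}.$$

The hub entry of $T^{-1}$ is $-1/3$, whereas that of $\Omega_{\mathcal B}$ is $5$. Appendix B verifies the conditions and shows that this change of sign sends the error to one.

## 5 Discussion

Under (B1)–(B4), selecting the JI features improves the constant $L$ in (2). It is not required for a vanishing error when $\Delta_p\to\infty$. The additive $o_P(1)$ in (3) absorbs this constant, which explains why (3) needs no theory for the JI screening step. We do not claim (3) with that term removed. Our bound without an additive term is (2), whose rate is $\eta_n$.

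Theorem 4 concerns the worst case. Larger blocks may be harmless under additional assumptions on the covariances that thresholding discards.

## Appendix A: Technical conditions

Let $m_n$ be the smallest nonzero value of $|\mu_{lj}-\mu_{kj}|$. Theorems 1 and 3 use the following conditions.

- **(B1)** The eigenvalues of $\Sigma$ lie in $[\kappa_1,\kappa_2]$ and $\min_kn_k\ge c_1n$, for positive constants $\kappa_1,\kappa_2,c_1$.
- **(B2)** $m_n$ is bounded away from zero, $\varepsilon_n=o(\min\{\tau,\alpha\})$, and $\tau\le m_n/2$ for large $n$.
- **(B3)** $\eta_n\to0$.
- **(B4)** $|\mathcal S_0|=O(\min_{k\ne l}|\mathcal S(k,l)|)$. This is automatic if $K=2$ or $p$ is bounded.

The *printed conditions* of LHL are as follows, in our notation and with $h_n=n^{(\xi-1)/2}$.

- **(A2)** $\operatorname{supp}(\delta_{kl})\subseteq\operatorname{supp}(\Omega\delta_{kl})$ for each pair.
- **(A3)** $p=O(\exp(n^\varsigma))$, $C_{\max}=O(\exp(n^\xi))$ and $m_n>\sqrt{r\log p}$, for constants $0<\xi<\varsigma<1$ and $0<r<1$.
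- **(A4)** $E|X_{ij}1(Y_i=k)|^{2t}<C_t$ for all $j,k$ and some constants $t,C_t>0$, where $(Y_i,X_i)$ is a training label and observation.
- **(A5)** $|\Sigma_{jj'}|\ge c_0h_n$ on the edges of the graph of $\Omega$, for a constant $c_0>0$, and $|\Sigma_{jj'}|=o(h_n)$ uniformly on its non-edges.
- **(A6)** The eigenvalue bounds in (B1) hold.
- **(A7)** $\tau=O((r\log p)^s)$, $\alpha=O(h_n)$ and $\nu_n=O(\{r(\log p)\exp(n^\xi)\}^{s'})$, with $0<s<1/2$ and $0<s'\le1/2$.
- **(A8)** The ratios $n_k/n$ lie between two positive constants.
- **(A9)** $|\mathcal S(k,l)|=O(n^\varrho)$, with one $\varrho>0$ for all pairs.
- **(A10)** $|\mathcal S_1|=p^{1-\beta}$ and $|\mathcal S_2|=p^{1-\gamma}$, with $\beta,\gamma\in(0,1)$.
- **(A11)** $\rho_n=C_tC_{\max}^{4/t}/n\to0$.

The *centered conditions* are (A2)–(A11) with three changes.

1. We let $p\to\infty$ and replace $X_{ij}$ by $X_{ij}-\mu_{kj}$ in (A4).
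2. In (A7), $\tau\asymp(\log p)^s$ and $\alpha\asymp h_n$ with $2\alpha\le c_0h_n$, while $\nu_n>0$ is arbitrary. Upper bounds alone would permit thresholds too small to screen anything.
3. In (A9), $|\mathcal S(k,l)|\asymp n^\varrho$. LHL write this condition as an upper bound and describe it as a lower bound, and we use both.

## Appendix B: Lemmas and proofs

Throughout, $n$ is sufficiently large.

**Lemma 1.** *Assume (B1) and $\varepsilon_n\to0$, and put $M=\max\{8\kappa_2,(8\kappa_2/c_1)^{1/2}\}$. The event*

$$\mathcal A=\Big\{\max_{k,j}|\widehat\mu_{kj}-\mu_{kj}|\le M\varepsilon_n,\quad \max_{j,j'}|\widehat\Sigma_{jj'}-\Sigma_{jj'}|\le M\varepsilon_n\Big\}$$

*has probability at least $1-1/n$.*

*Proof.* Each mean error is centered normal with variance at most $\kappa_2/(c_1n)$. It violates its bound with probability at most $2(np)^{-4}$.

Since $K\le1/c_1$, we have $f=n-K\ge n/2$. For fixed $v\ne0$, $f\,v'\widehat\Sigma v/(v'\Sigma v)$ has the $\chi^2_f$ distribution. We use the standard bound $P(|\chi_f^2/f-1|\ge x)\le2e^{-fx^2/8}$ for $0<x<1$ (Wainwright, 2019, Example 2.11). With $H=\widehat\Sigma-\Sigma$, it gives $|v'Hv|\le8\varepsilon_nv'\Sigma v$ except with probability $2(np)^{-4}$.

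Apply this to the $p^2$ nonzero vectors $v_\pm=e_j\pm e_{j'}$, $j\le j'$, where the $e_j$ are coordinate vectors. Then

$$4|H_{jj'}|=|v_+'Hv_+-v_-'Hv_-|\le16\varepsilon_n(\Sigma_{jj}+\Sigma_{j'j'})\le32\kappa_2\varepsilon_n.$$

The total failure probability is at most $2(Kp+p^2)(np)^{-4}\le1/n$. ∎

**Lemma 2.** *Under (B1)–(B4), the following hold on $\mathcal A$.*

*(a) $\widehat{\mathcal S}_1=\mathcal S_1\subseteq\widehat{\mathcal S}_0\subseteq\mathcal U\subseteq\mathcal W$, and $\widetilde\Sigma$ vanishes between distinct blocks.*

*(b) $\|(\widetilde\Sigma_{\mathcal W})^{-1}-\Omega_{\mathcal W}\|\le C\eta_n$, and $\widehat\Omega^u$ is a principal submatrix of $(\widetilde\Sigma_{\mathcal W})^{-1}$.*

*(c) $\|(\widehat\mu_k-\mu_k)_{\mathcal W}\|\le C\eta_n\Delta_p$ for every $k$.*

*Proof.* (a) Each mean difference is zero or at least $2\tau$ in magnitude, and its estimation error is at most $2M\varepsilon_n<\tau$. Hence $\widehat{\mathcal S}_1=\mathcal S_1$. Between distinct blocks, $|\widehat\Sigma_{jj'}|\le M\varepsilon_n<\alpha$. No estimated component can therefore leave a block.

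(b) An entry removed by thresholding has $|\Sigma_{jj'}|<\alpha+M\varepsilon_n<2\alpha$. Every entry of $\widetilde\Sigma-\Sigma$ is thus at most $M\varepsilon_n+\sigma_n$ in magnitude. The norm of a symmetric matrix is at most its largest absolute row sum, so (a) gives

$$\|\widetilde\Sigma_{\mathcal W}-\Sigma_{\mathcal W}\|\le C_{\max}(M\varepsilon_n+\sigma_n)\le C\eta_n.$$

The eigenvalues of $\widetilde\Sigma_{\mathcal W}$ then exceed $\kappa_1/2$, and the norm bound follows from

$$(\widetilde\Sigma_{\mathcal W})^{-1}-\Omega_{\mathcal W}=(\widetilde\Sigma_{\mathcal W})^{-1}(\Sigma_{\mathcal W}-\widetilde\Sigma_{\mathcal W})\Omega_{\mathcal W}.$$

The second assertion holds because $\widetilde\Sigma$ vanishes between $\mathcal U$ and $\mathcal W\setminus\mathcal U$.

(c) Take a pair with $\Delta_{kl}=\Delta_p$, and let $q=|\operatorname{supp}(\delta_{kl})|$. Then $qm_n^2\le\|\delta_{kl}\|^2\le\kappa_2\Delta_p^2$. The set $\mathcal S(k,l)$ lies in at most $q$ active blocks, so (B4) and (B2) give

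$$|\mathcal W|\le C_{\max}|\mathcal S_0|\le C\,C_{\max}^2\,q\le C\,C_{\max}^2\Delta_p^2.$$

Each norm in (c) is at most $|\mathcal W|^{1/2}M\varepsilon_n\le C\eta_n\Delta_p$. ∎

### Proof of Theorem 1

Let $\Pi$ be the coordinate projection onto $\widehat{\mathcal S}_0$, and put $z_k=\Pi(\widehat\mu_k-\mu_k)$. Fix $k\ne l$, and write $\delta=\delta_{kl}$ and $\Delta=\Delta_{kl}$. If $X=\mu_k+Z$ with $Z\sim N(0,\Sigma)$, then

$$d_l-d_k=w'Z-\tfrac12w'(\delta+z_k+z_l),\qquad w=A(\delta+z_l-z_k).$$

Hence, whenever $w\ne0$,

$$P(d_l\ge d_k\mid\mathcal D)=\Phi\Big(-\frac{w'(\delta+z_k+z_l)}{2(w'\Sigma w)^{1/2}}\Big).\tag{4}$$

On $\mathcal A$, Lemma 2 gives, for every $\nu_n$,

$$\Pi\delta=\delta,\qquad \|A-\Pi\Omega\Pi\|\le C\eta_n,\qquad \|z_k\|+\|z_l\|\le C\eta_n\Delta.$$

Put $v=\Pi\Omega\delta$. By (B1), $\|\delta\|^2\le\kappa_2\Delta^2$ and $\|v\|^2\le\|\Omega\delta\|^2\le\Delta^2/\kappa_1$. It follows that $\|w-v\|\le C\eta_n\Delta$. Moreover,

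$$v'\delta=\delta'\Omega\Pi\delta=\Delta^2,\qquad v'\Sigma v\le L^2\Delta^2.$$

For the inequality, use $v'\Sigma v\le\kappa_2\|v\|^2$ in general, and $v=\Omega\delta$ when $\mathcal S_0\subseteq\widehat{\mathcal S}_0$. Therefore

$$w'(\delta+z_k+z_l)\ge(1-C\eta_n)\Delta^2>0,\qquad (w'\Sigma w)^{1/2}\le(L+C\eta_n)\Delta.$$

Substitute into (4) and use $\Delta\ge\Delta_p$. Summing over $l\ne k$ and averaging over $k$ gives (2). ∎

### Proof of Theorem 2

As usual, (3) asserts that the inequality holds for some remainder terms of the indicated orders.

*Case (i).* A normal variable is at least as large in magnitude as its mean with probability at least $1/2$. Thus (A4) gives $|\mu_{kj}|^{2t}P(Y_i=k)\le2C_t$. Here $P(Y_i=k)$ equals one for a suitable $i$ if the labels are fixed, and is bounded below by (A8) if they are random. So the means are bounded.

Since $r\log p<m_n^2$ by (A3), $p$ is bounded. By (A6), all $\Delta_{kl}$ are bounded, and so $a_n\ge c$. The term $O_P(a_n)$ may therefore be taken to be $-1$. With the other remainders zero, (3) reads $R(\mathcal D)\le K/2$, which is true. The hypothesis of the second assertion cannot occur, because $\Delta_p$ is bounded.

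*Case (ii).* Conditions (A6) and (A8) give (B1), so $K$ is bounded, and (A9) gives (B4). By (A9) and (A10), $p^{1-\beta}\le|\mathcal S_0|=O(n^\varrho)$. Hence $\log p=O(\log n)$ and $\varepsilon_n=o(h_n)$. Also $\tau\to\infty$ and $\tau=o(m_n)$, which gives (B2). Since $2\alpha\le c_0h_n<\kappa_1$, (A5) gives $\sigma_n=o(h_n)$. Thus $\eta_n=O(1/h_n)\,o(h_n)\to0$, which is (B3).

Finally, $\Delta_p^2\ge m_n^2/\kappa_2\ge r(\log p)/\kappa_2\to\infty$. Theorem 1 yields $R(\mathcal D)=o_P(1)$. This proves both assertions, with the two $O_P$ terms equal to zero. ∎

### Proof of Theorem 3

Work on $\mathcal A$. For a pair $(k,l)$, let $\widehat\delta$ equal $\widehat\mu_l-\widehat\mu_k$ on $\mathcal S_1$ and zero elsewhere, and put $g=(\widetilde\Sigma_{\mathcal W})^{-1}\widehat\delta_{\mathcal W}$. For $j\in\mathcal U$, $g_j$ is the sum in (1). For $j\in\mathcal W\setminus\mathcal U$, $g_j=0$. So $j\in\mathcal W\setminus\mathcal S_1$ is selected exactly when $|g_j|\ge\nu_n$ for some pair.

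Apply Lemma 2(b) within the block containing $j$. Since $D_n\ge m_n\ge c$,

$$|g_j-(\Omega\delta_{kl})_j|\le C\eta_nD_n+C\,C_{\max}^{1/2}\varepsilon_n\le C\eta_nD_n<\nu_n.$$

Thus every $j\in\mathcal S_2$ is selected and no $j\in\mathcal W\setminus\mathcal S_0$ is. With Lemma 2(a), this gives $\widehat{\mathcal S}_0=\mathcal S_0$.

The error bound follows from (2) with $L=1$, because for $x\ge0$ and $0\le\theta\le1/2$,

$$\Phi(-(1-\theta)x)-\Phi(-x)\le\theta x\,\Phi'(x/2)\le C\theta.\qquad∎$$

### Proof of Theorem 4

Consider the model of Section 4, with $\tau\asymp(\log p)^s$ and $\alpha\asymp h_n$. The range of $a$ gives

$$d^{-1}+\varepsilon_n=o(h_n),\qquad h_n=o(d^{-1/2}).\tag{5}$$

We first check the centered conditions.

- The vector $\Omega\delta_{12}$ is nonzero exactly at the hubs and leaves. Thus (A2) holds, $|\mathcal S_1|=d$ and $|\mathcal S_2|=d^2$. This gives (A9) and (A10), with $\varrho=2a$, $\beta=1-1/N$ and $\gamma=1-2/N$.
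- The eigenvalues of $\Sigma$ are $1$ and $3\pm2\sqrt2$. This gives (A6) and the centered (A4) with $t=4$. Since $C_{\max}=d+1=o(n)$, (A11) follows.
- The edges of the graph of $\Omega$ are the hub–leaf pairs within blocks, so (5) gives (A5) for any $c_0$.
- Condition (A3) holds with $r=1/2$ and any $\varsigma\in(\xi,1)$. Conditions (A7) and (A8) hold by construction.

Also $\Delta_p^2=5d\log p$ and $|\mathcal S_0|=d(d+1)$. Hence $a_n\to0$ and $\Delta_p^2\min\{n/|\mathcal S_0|,1\}\to\infty$. The right side of (3) therefore tends to zero in probability.

Now work on the event $\mathcal A$ of Lemma 1. As in Lemma 2(a), $\widehat{\mathcal S}_1$ is the set of hubs. By (5), thresholding retains exactly the diagonal and the hub–leaf entries within blocks, so $\mathcal U=\mathcal W$. Bounding the diagonal and off-diagonal parts separately gives, for every active block,

$$\|\widetilde\Sigma_{\mathcal B}-T\|\le4/d+M\varepsilon_n+\sqrt{2d}\,M\varepsilon_n=o(1).$$

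The eigenvalues of $T$ are $3$, $-1$ and $1$. Hence $\|(\widetilde\Sigma_{\mathcal B})^{-1}-T^{-1}\|=o(1)$ uniformly over active blocks. All hubs are selected, whatever $\nu_n$ is. For $\delta=\pm\delta_{12}$ it follows that

$$\|A\|\le1+o(1),\qquad \delta'A\delta=\{-\tfrac13+o(1)\}\|\delta\|^2.$$

Since $\|\delta\|^2=d\log p$, (5) also gives $\|z_k\|\le M\varepsilon_n\sqrt{d(d+1)}=o(\|\delta\|)$ for both classes. In (4), therefore,

$$w'(\delta+z_k+z_l)=\{-\tfrac13+o(1)\}\|\delta\|^2,\qquad 0<w'\Sigma w\le C\|\delta\|^2.$$

Each class is misclassified with conditional probability at least $\Phi(c\|\delta\|)$, which tends to one. ∎
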